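\documentclass[11pt]{article}

\usepackage[totalwidth=480pt,totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\hs}{\hat{s}}
\newcommand{\bs}{\bar{s}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\btheta}{\bar{\theta}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
\newcommand{\pscal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for the Online EM Algorithm}
\author{Claude}
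\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give an elementary proof of the theorem of \citet{cappe:moulines:2009} stating that the online
  EM algorithm converges almost surely to the stationary points of the Kullback-Leibler divergence
  between the data distribution and the model. The proof follows the minimum of a running average
  of noise-free EM bounds, for which descent is a one-line inequality. It does not differentiate
  the M-step and does not appeal to any theorem on stochastic approximation. It needs only a
  continuous M-step and second moments, and it covers curved exponential families, for which the
  usual Lyapunov function fails to be strict.
\end{abstract}

%==================================================================
\section{Introduction}
The Expectation-Maximisation (EM) algorithm of \citet{dempster:laird:rubin:1977} fits a latent data
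model by repeatedly optimising a bound on the log-likelihood. Its basic theory is short because it
rests on a single identity: the error in the bound is a Kullback-Leibler divergence between two
conditional distributions of the latent data. The online version of \citet{cappe:moulines:2009}
reads each observation once, updates a running average of expected sufficient statistics, and
applies the ordinary M-step. The main theorem of that paper (Theorem~5; all numbers refer to the
arXiv version) establishes consistency, whether or not the model is well-specified. Along stable
trajectories, the statistics approach the fixed points of the population EM map, and the parameters
approach the stationary points of the Kullback-Leibler divergence.

The established proof makes no use of the EM identity. It differentiates the M-step in order to
exhibit a Lyapunov function, and then leaves the convergence argument to a general theorem of
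\citet{andrieu:moulines:priouret:2005}. The most recent treatment known to us, by
\citet{tran:2026}, proceeds in the same way. That route also requires the Lyapunov function to be
strict, which is not true of curved exponential families in general.

In this note, we deduce the theorem from the EM identity. We average the population EM bounds taken
at the past iterates and observe that the minimum of this average decreases, up to a vanishing
error, in proportion to its distance from the objective. That distance is an average of divergences
between conditional distributions, so it can only be small near a fixed point of the EM map,
whether the family is curved or not. The only limit theorems used are the convergence of
$L^2$-bounded martingales and Kronecker's lemma, and the only fact from differential calculus is
that a gradient vanishes at an extremum. The local results of \citet{cappe:moulines:2009} on the
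rate of convergence, which take consistency as their starting point, are not revisited.

Section~\ref{sec:deriv} recalls the algorithm and its usual analysis and introduces the quantity on
which our proof is based; the origins of the ideas are discussed at the end of
Section~\ref{sec:proposed}. The results are stated in Section~\ref{sec:conv} and proved in
Appendix~\ref{sec:proofs}. Section~\ref{sec:discont}, on which the main proof does not depend,
shows that a continuity condition used tacitly in the original paper cannot be omitted.

%==================================================================
\section{Free Energy Derivation}
\label{sec:deriv}
\subsection{Online EM Basics}
The complete data $X$ have density $f(x;\theta)$, with $\theta\in\Theta\subset\rset^{d_\theta}$.
Only a function $Y$ of $X$ is observed. Under the model, $Y$ has density $g(y;\theta)$, and the
conditional distribution of $X$ given $Y=y$ is written $P_\theta^y$. The actual observations
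$Y_1,Y_2,\dots$ are independent with a common density $\pi$, which may lie outside the model. The
objective is
\[
  K(\theta)\eqdef\PE_\pi\left[\log\frac{\pi(Y)}{g(Y;\theta)}\right],
\]
and $\calL\eqdef\{\theta\in\Theta:\nabla K(\theta)=0\}$ is the set of its stationary points. The
structural hypotheses are those of \citet[Assumption~1]{cappe:moulines:2009}.

\begin{assumption}
\label{assum:expon}
\begin{description}
\item[(a)] $f(x;\theta)=f_0(x)\exp\{\ell(S(x);\theta)\}$, where $S$ takes values in $\rset^d$ and
  $\ell(s;\theta)\eqdef-\psi(\theta)+\pscal{s}{\phi(\theta)}$.
\item[(b)] The expectation $\bs(y;\theta)\eqdef\int S\,\rmd P_\theta^y$ exists for every $y$ and
  $\theta$.
\item[(c)] For every $s$ in some convex open set $\calS\subset\rset^d$, the function
  $\ell(s;\cdot)$ has a unique global maximiser $\btheta(s)$ in $\Theta$, and
  $(1-\gamma)s+\gamma\bs(y;\theta)\in\calS$ for all $y$, $\theta$ and $\gamma\in[0,1)$.
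\end{description}
\end{assumption}

Given deterministic step sizes $\gamma_n\in(0,1)$ and a starting point $\hs_0\in\calS$ independent
of the observations, the online EM algorithm computes
\begin{equation}
  \label{eq:algo}
  \htheta_n=\btheta(\hs_n),\qquad
  \hs_{n+1}=(1-\gamma_{n+1})\hs_n+\gamma_{n+1}\bs(Y_{n+1};\htheta_n).
\end{equation}
By Assumption~\ref{assum:expon}(c), $\hs_n$ never leaves $\calS$. For $s\in\calS$, put
\[
  m(s)\eqdef\PE_\pi\big[\bs(Y;\btheta(s))\big],\qquad
  h(s)\eqdef m(s)-s,\qquad
  w(s)\eqdef K(\btheta(s)).
\]
Thus $m$ is the population EM map and $h$ is the \emph{mean field}. The fixed points of $m$ form
the set $\Gamma\eqdef\{s\in\calS:h(s)=0\}$.

\subsection{Stochastic Approximation Proofs}
\label{sec:earlier}
Like \citet{delyon:lavielle:moulines:1999} before them, \citet{cappe:moulines:2009} take $w$ as a
Lyapunov function. Fisher's identity and implicit differentiation of the M-step lead to
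\begin{equation}
  \label{eq:old}
  \pscal{\nabla w(s)}{h(s)}=h(s)^T J\,\big[\nabla^2_\theta\ell(s;\btheta(s))\big]^{-1}J^T h(s)\le0,
\end{equation}
where $J$ is the $d\times d_\theta$ Jacobian matrix of $\phi$ at $\btheta(s)$ and the Hessian is
taken to be invertible. Once the noise has been controlled, convergence is obtained from
Theorem~2.3 of \citet{andrieu:moulines:priouret:2005}.

To conclude that $\hs_n$ approaches $\Gamma$, this argument needs the inequality in~\eqref{eq:old}
to be strict outside $\Gamma$. Equality holds, however, as soon as $J^Th(s)=0$, and $J^T$ has a
non-trivial kernel when $d>d_\theta$. In their extension to majorisation-minimisation algorithms,
\citet{tran:2026} accordingly make strictness an additional hypothesis, and note that it holds if
$J$ has full row rank.

\subsection{The Proposed Lyapunov Sequence}
\label{sec:proposed}
For $s\in\calS$ and $\theta\in\Theta$, let
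\[
  D(s,\theta)\eqdef\PE_\pi\left[\KL{P^Y_{\btheta(s)}}{P^Y_\theta}\right]\ge0,
\]
where $\mathrm{KL}$ denotes the Kullback-Leibler divergence. The function $K+D(s,\cdot)$ is the
upper bound on $K$ that the population EM algorithm builds at $\btheta(s)$. We average these bounds
over the past iterates, with the same weights as the algorithm. Define the finitely supported
probability measures
\[
  \mu_0\eqdef\delta_{\hs_0},\qquad
  \mu_{n+1}\eqdef(1-\gamma_{n+1})\mu_n+\gamma_{n+1}\delta_{\hs_n},
\]
and set
\begin{equation}
  \label{eq:free}
  u_n\eqdef\int m(s)\,\mu_n(\rmd s),\qquad
  F_n(\theta)\eqdef K(\theta)+\int D(s,\theta)\,\mu_n(\rmd s).
\end{equation}
The vector $u_n$ is a noise-free counterpart of $\hs_n$, and $F_n$ is a \emph{free energy}. When
$u_n\in\calS$, the minimum of $F_n$ will be seen to lie at $\btheta(u_n)$, where its value is
\begin{equation}
  \label{eq:V}
  V_n\eqdef w(u_n)+\Delta_n,\qquad\text{with}\quad
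  \Delta_n\eqdef\int D(s,\btheta(u_n))\,\mu_n(\rmd s)\ge0.
\end{equation}
The sequence $V_n$ takes the place of $w(\hs_n)$ in our proof, and the \emph{gap} $\Delta_n$ that
of $-\pscal{\nabla w}{h}$.

Several of the ingredients are well known. The free energy view of EM goes back to
\citet{csiszar:tusnady:1984} and \citet{neal:hinton:1998}, and a discounted free energy was used by
\citet{sato:2001} for online variational inference. \citet{foulds:2013} build a Lyapunov function
from the EM bound in a topic model, and then invoke the theorem of
\citet{andrieu:moulines:priouret:2005}. The closest argument is that of \citet{mairal:2013}, which
extends \citet{mairal:2010} and was developed further by \citet{lyu:2022}. From it we take the idea
of following the minimum of an averaged upper bound and showing that a slowly varying gap tends to
zero. Mairal averages the \emph{sample} bounds and relies on empirical process estimates and
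quasi-martingales. His result assumes strongly convex bounds, compactly supported data and
$\sum_n\gamma_n^2\sqrt n<\infty$, so it does not contain the theorem considered here. Removing the
noise through an auxiliary sequence, and exploiting a level that is not a critical value, are
standard devices in stochastic approximation
\citep{benaim:1999,delyon:lavielle:moulines:1999,andrieu:moulines:priouret:2005,fort:2016}. What we
add is the averaging of \emph{population} bounds, which makes the descent inequality hold path by
path, and the observation that the gap controls the whole vector $h$, and not only $J^Th$.

\subsection{An Example: Curved Gaussian Model}
The lack of strictness of $w$ is visible even without latent data. Let $X=Y$ be
$\mathcal N(\theta,\theta^2)$ with $\theta>0$, and take $S(y)=(y,y^2)$ and
$\calS=\{s\in\rset^2:s_2>0\}$. Then $\btheta(s)$ is the positive root of
$\theta^2+s_1\theta-s_2=0$. If $\pi=\mathcal N(1,1)$, then $m$ is constant and
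$\Gamma=\{(1,2)\}$. At $s=(0,1)$ we have $\btheta(s)=1$, so $w$ attains its minimum there and
$\nabla w(s)=0$, although $h(s)=(1,1)$. The strict inequality asserted in Proposition~4 of
\citet{cappe:moulines:2009} therefore fails for this model. Their convergence theorem remains true,
as we now show.

%==================================================================
\section{Convergence Results}
\label{sec:conv}
\subsection{Consistency}
The following regularity is sufficient.

\begin{assumption}
\label{assum:reg}
\begin{description}
\item[(a)] $\Theta$ is open, and $\psi$ and $\phi$ are differentiable.
\item[(b)] $\btheta$ is continuous on $\calS$.
\item[(c)] $\sup_{s\in\calC}\PE_\pi\big[|\bs(Y;\btheta(s))|^2\big]<\infty$ for every compact set
  $\calC\subset\calS$.
\item[(d)] $K$ is finite and differentiable, and $h$ is continuous.
\end{description}
\end{assumption}

Items (a)--(c) are weaker than Assumption~2 of \citet{cappe:moulines:2009}, which asks for a convex
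$\Theta$, for $\psi,\phi\in C^2$ and $\btheta\in C^1$, and for a moment of order $p>2$. Item (d)
records what that paper uses without listing it. The properties of $K$ are presupposed by its
definitions of $w$ and $\calL$. The continuity of $h$ is used in the proof of its Proposition~4, is
required by the theorem of \citet{andrieu:moulines:priouret:2005}, and is assumed explicitly by
\citet{tran:2026}. It is automatic when $\bs(y;\cdot)$ is continuous for each $y$, because (c) gives
uniform integrability. Without it the theorem is false (Section~\ref{sec:discont}).

The first proposition is the EM identity, together with two immediate consequences.

\begin{proposition}
\label{prop:identity}
Under Assumptions~\ref{assum:expon}--\ref{assum:reg}, for all $s\in\calS$ and $\theta\in\Theta$,
\begin{equation}
  \label{eq:identity}
  K(\theta)+D(s,\theta)=w(s)+\ell(m(s);\btheta(s))-\ell(m(s);\theta).
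\end{equation}
In particular, $D$ is finite and continuous. Moreover,
\begin{description}
\item[(a)] if $s,t\in\calS$ and $D(s,\btheta(t))=0$, then $m(s)=m(t)$;
\item[(b)] $\btheta(\Gamma)\subset\calL$.
\end{description}
\end{proposition}

The second says that $u_n$ tracks the algorithm, that $V_n$ decreases by the gap up to a vanishing
error, and that the gap can only vanish on $\Gamma$.

\begin{proposition}
\label{prop:descent}
Under Assumptions~\ref{assum:expon}--\ref{assum:reg} and conditions 1 and 2 of
Theorem~\ref{theo:main} below, the following hold with probability one.
\begin{description}
\item[(a)] $\hs_n-u_n\to0$, and some compact set $\calC\subset\calS$ contains all the $\hs_n$ and
  all but finitely many of the $u_n$.
\item[(b)] The sequence $\epsilon_n\eqdef D(\hs_n,\btheta(u_n))$ tends to zero and, for $n$ large
  enough,
  \begin{equation}
    \label{eq:descent}
    V_{n+1}\le V_n-\gamma_{n+1}(\Delta_n-\epsilon_n).
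  \end{equation}
\item[(c)] If $\Delta_n\to0$ and $u_n\to u$ along a subsequence, then $u\in\Gamma$.
\end{description}
\end{proposition}

From here, the theorem of \citet{cappe:moulines:2009} follows by a short argument on real
sequences.

\begin{theorem}
\label{theo:main}
Let Assumptions~\ref{assum:expon}--\ref{assum:reg} hold, and suppose that
\begin{enumerate}
\item $0<\gamma_n<1$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$;
\item $\hs_0\in\calS$ and, almost surely, $\limsup_n|\hs_n|<\infty$ and
  $\liminf_n\dist(\hs_n,\calS^c)>0$;
\item $w(\Gamma)$ has empty interior.
\end{enumerate}
Then, almost surely, $\dist(\hs_n,\Gamma)\to0$, $\dist(\htheta_n,\calL)\to0$, and $K(\htheta_n)$
converges.
\end{theorem}

Conditions 1 and 2 are the original ones. Condition 3 is implied by the original requirement that
$w(\Gamma)$ be nowhere dense.

\subsection{Lipschitz Mean Fields}
Condition 3 serves only to show that $V_n$ converges. It is classical that such a condition can be
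avoided when the Lyapunov function has a Lipschitz gradient, by the method of
\citet{robbins:siegmund:1971}. Inequality~\eqref{eq:descent} gives a similar by-product with no
assumption on $\nabla w$, because $\epsilon_n$ is then quadratic in $\hs_n-u_n$.

\begin{theorem}
\label{theo:lip}
If $h$ and $\phi\circ\btheta$ are locally Lipschitz on $\calS$, then Theorem~\ref{theo:main} holds
without condition~3.
\end{theorem}

Under the hypotheses of \citet{cappe:moulines:2009}, $\phi\circ\btheta$ is continuously
differentiable, so only the condition on $h$ has to be checked.

%==================================================================
\section{A Model with a Discontinuous Mean Field}
\label{sec:discont}
We show here that no proof can dispense with the continuity of $h$. The model below satisfies all
the hypotheses listed in Theorem~5 of \citet{cappe:moulines:2009}, and $K$ is smooth, yet the
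conclusion fails. It uses a redundant statistic, which those hypotheses allow.

Let $\Theta=\rset$ and $X=(Y,Z)$, where $Y\sim\mathcal N(\theta,1)$ and $Z$ is independent of $Y$
with distribution
\[
  \frac1{N(\theta)}\Big\{\delta_0(\rmd z)+\tfrac15z^4k(z,\theta)\mathbf 1_{\{0<|z|\le1\}}\,\rmd z\Big\},
  \qquad k(z,\theta)\eqdef\exp\left\{-\frac{(\theta-z)^2}{2z^4}\right\},
\]
$N(\theta)\ge1$ being the normalising constant. Reading negative powers of $0$ as $0$, this is an
exponential family with
\[
  S(y,z)=(y+z^{-3},\,1+z^{-4},\,z^{-6}),\qquad
  \phi(\theta)=(\theta,\,-\theta^2/2,\,0),\qquad\psi=\log N.
\]
Since $|\partial_\theta k|\le z^{-2}$ and $|\partial^2_\theta k|\le z^{-4}$, the function $N$ is
$C^2$ with $|N'|\le2/15$ and $|N''|\le2/5$, whence $|\psi''|<1/2$. For $s$ in
$\calS=\{s\in\rset^3:s_2>1/2\}$, the function $\ell(s;\cdot)$ is thus strongly concave, and
$\btheta$ is $C^1$ by the implicit function theorem.

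The third coordinate of $\bs(y;\theta)$ is $r(\theta)\eqdef\PE_\theta[Z^{-6}]$. The substitution
$x=1/z$ gives
\[
  r(\theta)=\frac1{5N(\theta)}\int_{|x|\ge1}\exp\{-x^2(1-\theta x)^2/2\}\,\rmd x.
\]
For $\theta\ne0$ the integrand is invariant under $x\mapsto1/\theta-x$. Its integral over $\rset$
is therefore twice its integral over $\{\theta x\le1/2\}$, where it is dominated by $e^{-x^2/8}$.
The integral over $\rset$ is thus bounded and tends to $2\sqrt{2\pi}$ as $\theta\to0$ with
$\theta\neq0$, whereas it equals $\sqrt{2\pi}$ at $\theta=0$. As the contribution of $\{|x|<1\}$ is
continuous, $r$ is bounded and has a limit $r_\star\ne r(0)$ at the origin.

Take $\pi=\mathcal N(0,1)$, $\hs_0=(0,1,0)$, and any step sizes satisfying condition 1. Since
$|Z|\le1$, the vector $\bs(y;\theta)-(y,0,0)$ is a bounded function of $\theta$ alone, and its
second coordinate is at least $1$. All moment conditions follow. So does condition 2, because the
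running average of the $Y_n$ tends to zero by the argument used for
Proposition~\ref{prop:descent}(a). Here $K(\theta)=\theta^2/2$ and $\calL=\{0\}$.
Proposition~\ref{prop:identity}(b), whose proof does not use the continuity of $h$, shows that
$\Gamma$ has at most one point, with third coordinate $r(0)$. In particular, $w(\Gamma)$ is nowhere
dense.

For $n\ge1$ we have $\htheta_n\ne0$ almost surely: $\htheta_n=0$ forces the first coordinate of
$\hs_n$ to equal $\psi'(0)$, and this coordinate is a non-degenerate Gaussian variable given the
past. If $\htheta_n\to0$, then $r(\htheta_n)\to r_\star$, and by~\eqref{eq:algo} the third
coordinate of $\hs_n$ tends to $r_\star$ as well. Hence, almost surely, $\dist(\htheta_n,\calL)$
and $\dist(\hs_n,\Gamma)$ do not both tend to zero.

%==================================================================
\section{Conclusion}
The online EM algorithm converges for the same reason as the batch algorithm: the M-step minimises
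an upper bound whose error is a divergence between conditional distributions. Once the noise has
been set aside, this fact replaces both the differential computation~\eqref{eq:old} and the general
theory of stochastic approximation, and it treats curved and full families alike.

As in the original theorem, the stability of the trajectories is assumed. The treatment of curved
families relies on Proposition~\ref{prop:identity}(a), which is particular to EM and would have to
be verified separately for other majorisation-minimisation schemes.

%==================================================================
\appendix
\section{Proofs}
\label{sec:proofs}
Two textbook results are used \citep[Chapter~12]{williams:1991}. A martingale that is bounded in
$L^2$ converges almost surely. If $\sum_kx_k$ converges and $0<b_n\uparrow\infty$, then
$b_n^{-1}\sum_{k\le n}b_kx_k\to0$ (Kronecker's lemma).

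\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Write $\tau=\btheta(s)$. As $K$ is finite, $g(Y;\tau)$ and $g(Y;\theta)$ are positive $\pi$-almost
surely, and Bayes' formula gives, for $\pi$-almost every $y$,
\[
  \log\frac{\rmd P^y_\tau}{\rmd P^y_\theta}(x)
  =\ell(S(x);\tau)-\ell(S(x);\theta)+\log\frac{g(y;\theta)}{g(y;\tau)}.
\]
Integrate with respect to $P^y_\tau$ and then to $\pi$. Since $\ell$ is affine in its first
argument, the result is~\eqref{eq:identity}.

(a) If $D(s,\btheta(t))=0$, the distributions $P^Y_{\btheta(s)}$ and $P^Y_{\btheta(t)}$ coincide
$\pi$-almost surely, and so do the expectations of $S$ under them.

(b) If $m(s)=s$, then~\eqref{eq:identity} says that $K+D(s,\cdot)+\ell(s;\cdot)$ is constant, so
that $D(s,\cdot)$ is differentiable. At $\btheta(s)$, the second term attains its minimum, zero,
and the third its maximum. Their gradients vanish there, and hence so does that of $K$.
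\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
(a) Since $u_{n+1}=(1-\gamma_{n+1})u_n+\gamma_{n+1}m(\hs_n)$, the difference $e_n=\hs_n-u_n$ obeys
\begin{equation}
  \label{eq:error}
  e_{n+1}=(1-\gamma_{n+1})e_n+\gamma_{n+1}\xi_{n+1},\qquad
  \xi_{n+1}\eqdef\bs(Y_{n+1};\btheta(\hs_n))-m(\hs_n).
\end{equation}
Consider the compact sets $\calC_j=\{s:|s|\le j,\ \dist(s,\calS^c)\ge1/j\}$, $j\geq1$. For each
$j$, the partial sums of $\sum_n\gamma_{n+1}\xi_{n+1}\mathbf 1_{\calC_j}(\hs_n)$ form a martingale,
which is bounded in $L^2$ by Assumption~\ref{assum:reg}(c) and condition 1. By condition 2, almost
every trajectory $(\hs_n)$ lies entirely in one of the $\calC_j$. Hence $\sum_n\gamma_n\xi_n$
converges almost surely. With $b_n=\prod_{k=1}^n(1-\gamma_k)^{-1}$, which increases to infinity,
\eqref{eq:error} reads $b_ne_n=e_0+\sum_{k=1}^nb_k\gamma_k\xi_k$, and Kronecker's lemma gives
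$e_n\to0$. For a trajectory lying in $\calC_j$ we may then take $\calC=\calC_{j+1}$. The rest of the
argument is deterministic.

(b) The function $(s,t)\mapsto D(s,\btheta(t))$ is uniformly continuous on $\calC^2$ and vanishes
on the diagonal, so $\epsilon_n\to0$. Integrating~\eqref{eq:identity} with respect to $\mu_n$ shows
that $F_n(\theta)+\ell(u_n;\theta)$ does not depend on $\theta$. For large $n$, $F_n$ is therefore
minimised at $\btheta(u_n)$, with minimum $V_n$. Consequently,
\[
  V_{n+1}\le F_{n+1}(\btheta(u_n))
  =w(u_n)+(1-\gamma_{n+1})\Delta_n+\gamma_{n+1}\epsilon_n
  =V_n-\gamma_{n+1}(\Delta_n-\epsilon_n).
\]

(c) Let $\eta>0$. On the compact set $\{(s,t)\in\calC^2:|m(t)-m(s)|\ge\eta\}$, the continuous
function $D(s,\btheta(t))$ is positive by Proposition~\ref{prop:identity}(a). There is thus a
constant $A_\eta$ such that $|m(t)-m(s)|\le\eta+A_\eta D(s,\btheta(t))$ on all of $\calC^2$. Taking
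$t=u_n$ and integrating in $s$,
\[
  |h(u_n)|=\left|\int\{m(u_n)-m(s)\}\,\mu_n(\rmd s)\right|\le\eta+A_\eta\Delta_n.
\]
Along the subsequence this gives $|h(u)|\le\eta$, and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Fix a trajectory on which Proposition~\ref{prop:descent} holds, and consider only indices beyond
which $u_n\in\calC$. By continuity and compactness, $V_n$ is bounded, and
$|u_{n+1}-u_n|=\gamma_{n+1}|m(\hs_n)-u_n|\le B\gamma_{n+1}$ for some constant $B$.

\emph{The sequence $V_n$ converges.} Otherwise, condition 3 provides a level $a\notin w(\Gamma)$
strictly between $\liminf V_n$ and $\limsup V_n$, and $V_n\le a<V_{n+1}$ for infinitely many $n$.
For these $n$, \eqref{eq:descent} forces $\Delta_n<\epsilon_n$ and $0\le a-V_n<\epsilon_n$. Along
them, $\Delta_n\to0$ and $w(u_n)=V_n-\Delta_n\to a$. By Proposition~\ref{prop:descent}(c), a limit
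point $u$ of these $u_n$ lies in $\Gamma$. But $w(u)=a$, a contradiction.

\emph{The gap $\Delta_n$ tends to zero.} Let $\eta>0$, and let $n$ be so large that
$\epsilon_i\le\eta/2$ for all $i\ge n$. Let $k=k(n)$ be the first index $k\ge n$ with
$\Delta_k\le\eta$. For $n\le i<k$, \eqref{eq:descent} gives $V_i-V_{i+1}\ge\gamma_{i+1}\eta/2$. As
$V_i$ is bounded and $\sum_i\gamma_i=\infty$, the index $k$ is finite, and
\[
  |u_k-u_n|\le B\sum_{i=n}^{k-1}\gamma_{i+1}\le\frac{2B}{\eta}(V_n-V_k)\longrightarrow0
  \qquad(n\to\infty).
\]
Since $w$ is uniformly continuous on $\calC$, it follows that
$\Delta_n-\Delta_k=V_n-V_k+w(u_k)-w(u_n)\to0$. Hence $\limsup\Delta_n\le\eta$ for every $\eta>0$.

By Proposition~\ref{prop:descent}(c), every limit point of $(u_n)$ now lies in $\Gamma$, and
$(\hs_n)$ has the same limit points. As $\hs_n$ stays in the compact set $\calC$, we get
$\dist(\hs_n,\Gamma)\to0$ and, by the continuity of $\btheta$ and
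Proposition~\ref{prop:identity}(b), $\dist(\htheta_n,\calL)\to0$. Finally,
$K(\htheta_n)=w(\hs_n)=V_n-\Delta_n+o(1)$ converges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lip}]
Only the convergence of $V_n$ needs a new proof. Adding two instances of~\eqref{eq:identity} gives
\[
  D(s,\btheta(t))+D(t,\btheta(s))=\pscal{m(s)-m(t)}{\phi(\btheta(s))-\phi(\btheta(t))}.
\]
Both $m$ and $\phi\circ\btheta$ are Lipschitz on $\calC$, so $\epsilon_n=O(|e_n|^2)$.

Fix $j$, and let $e_n^{(j)}$ solve~\eqref{eq:error} with $e_0$ and $\xi_{n+1}$ replaced by
$e_0\mathbf 1_{\calC_j}(\hs_0)$ and $\xi_{n+1}\mathbf 1_{\calC_j}(\hs_n)$. The noise being centred
given the past, $v_n=\PE|e^{(j)}_n|^2$ satisfies
$v_{n+1}\le(1-\gamma_{n+1})v_n+M_j\gamma_{n+1}^2$, where $M_j$ is the supremum in
Assumption~\ref{assum:reg}(c) for $\calC_j$. Summing yields
$\sum_n\gamma_{n+1}v_n\le v_0+M_j\sum_n\gamma_n^2<\infty$. Since $e_n=e_n^{(j)}$ on the trajectories
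that lie in $\calC_j$, the series $\sum_n\gamma_{n+1}|e_n|^2$, and with it
$\sum_n\gamma_{n+1}\epsilon_n$, converges almost surely. By~\eqref{eq:descent}, the non-negative
sequence $V_n+\sum_{i\ge n}\gamma_{i+1}\epsilon_i$ is eventually non-increasing, so $V_n$
converges.
\end{proof}

\end{document}
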